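# EXCESS DISSIPATION OF OPTIMAL FORECASTERS FOR NEARLY LINEAR ANOSOV SYSTEMS UNDER VANISHING OBSERVATIONAL NOISE

Claude

*Autonomous unpublished manuscript*

We ask whether the best least squares forecaster of a noisily observed dynamical system has the Lyapunov exponents of that system when the noise tends to zero. Let $F$ be a smooth map of the torus that is $C^2$-close to a hyperbolic automorphism with a single contracting eigenvalue, of modulus $e^{-\lambda}$. Let its SRB measure be observed through centered i.i.d. noise with a Schwartz density. We show that the iterated forecaster recovers this measure and its entropy, but recovers the negative exponent only if the measure is absolutely continuous. On logarithmic average over small noise levels, the rate of volume contraction is multiplied by a factor that tends to an explicit constant $\kappa\ge(1+1/\lambda)^2$ as $F$ approaches the automorphism. For dissipative maps near the cat map and Gaussian noise, the factor lies between $3.9$ and $4.4$ at every small noise level. For Gaussian noise we also show that the forecaster's Jacobians along the data overstate the volume contraction of every dissipative $C^2$ diffeomorphism of the torus.

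---

Suppose that a trajectory of a map $F$ with invariant measure $\mu$ is recorded with errors of size $\sigma$,

$$\tilde x_i=F^i(x_0)+\sigma Z_i,\qquad i\ge0. \tag{1}$$

Steinwart and Anghel [20] proved that support vector machines (SVMs) trained on one such record approach the smallest possible forecasting risk, provided that $F$ is Lipschitz, the noise is bounded and correlations decay fast enough. For the least squares loss and centered i.i.d. noise, the forecaster with this risk is

$$f_\sigma(y)=\mathbb E\big(F(X)\mid X+\sigma Z=y\big),\qquad X\sim\mu. \tag{2}$$

A forecaster sends states to states, so it is a dynamical system in its own right. In applications it is iterated, and its long-run statistics and Lyapunov exponents are taken as estimates of those of $F$. This leads to the question of the present work: *does $f_\sigma$ have the statistics and the exponents of $F$, at least in the limit $\sigma\to0$?*

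We answer it in what should be a very favorable case, namely Anosov diffeomorphisms of the flat torus that are close to a linear one with one contracting direction. These systems are structurally stable, their data fill the state space, and $f_\sigma\to F$ uniformly. The statistics and the entropy do converge. The negative exponent does not, unless $\mu$ is absolutely continuous. The reason is that a singular $\mu$ is uneven at every scale. The conditional expectation (2) moves points toward the denser parts of $\mu$ by an amount of order $\sigma$, and this displacement varies over distances of order $\sigma$. Its derivative therefore does not vanish with $\sigma$. We compute the leading order of the resulting bias.

It is well known that least squares fits to noisy chaotic data are biased at a fixed noise level [9, 11], and that this can change the dynamical regime of the fitted map [7]. Pathak et al. [14] found numerically that a learned model may reproduce the nonnegative exponents and miss a negative one. Park, Yang and Chandramoorthy [13] showed that a small forecasting error need not give correct statistics, and obtained guarantees from accuracy of the Jacobians. Later results in the line of [20], such as [6], sharpen the convergence of the risk. The closest mathematical antecedent is the work of Wu and Verdú [21]. They showed that the normalized error of the optimal denoiser detects the dimension of a singular signal as the noise vanishes, and that it can oscillate in $\log\sigma$. Their setting involves no dynamics. We are not aware of an earlier determination of the small-noise exponents of (2).

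Section 1 introduces forecasters on the torus and the dissipation rate. Section 2 gives a general lower bound for the dissipation measured along the observations. Section 3 contains the main result, on the iterated forecaster, with examples and a consequence for SVMs. Open problems are collected in Section 4, and the two theorems are proved in Sections 5 and 6.

**1. Optimal forecasters and dissipation.** We identify a diffeomorphism $F$ of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with a lift to $\mathbb R^d$, so that $F-A$ is periodic for some $A\in GL(d,\mathbb Z)$. Measures on $\mathbb T^d$ are identified with periodic measures on $\mathbb R^d$. Periodic functions are integrated over $\mathbb T^d$, and convolutions are taken over $\mathbb R^d$. For a convolution kernel $\psi$ we write $\psi_a:=a^{-d}\psi(\cdot/a)$.

ASSUMPTION N. The variables $Z_i$ are i.i.d., centered and independent of the state. Their density $q$ belongs to the Schwartz space $\mathcal S$.

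This covers Gaussian noise as well as bounded noise with a smooth density.

A *forecaster* is a measurable map $f$ for which $f-A$ is periodic. Its risk $\mathbb E|F(X)+\sigma Z_1-f(X+\sigma Z_0)|^2$ does not depend on the lift of $X$. The observation $Y=X+\sigma Z_0$ has density $p_\sigma:=\mu*q_\sigma$, and the risk is minimized by

$$f_\sigma(y)=\frac1{p_\sigma(y)}\int_{\mathbb R^d}F(x)\,q_\sigma(y-x)\,\mu(dx). \tag{3}$$

Below, either $q>0$ or $\mu$ has full support. Hence $p_\sigma>0$, and $f_\sigma$ is smooth and is the only continuous minimizer.

DEFINITION 1.1. The *dissipation* of $F$ with respect to an invariant probability measure $\mu$ is

$$e(F,\mu):=-\int\log|\det DF|\,d\mu .$$

For ergodic $\mu$ this is minus the sum of the Lyapunov exponents.

A $C^2$ Anosov diffeomorphism $f$ of $\mathbb T^d$ has a unique SRB measure $\mu_f$. It has full support and describes the orbit of Lebesgue almost every point [2]. We write $e(f):=e(f,\mu_f)$, and $h(f)$ for the entropy of $\mu_f$, which is the sum of the positive exponents. One has $e(f)\ge0$. Equality holds if and only if $\mu_f$ is absolutely continuous, and this holds if and only if $|\det Df^j(x)|=1$ whenever $f^j(x)=x$; see [2, 17]. If the stable bundle is one-dimensional, the negative exponent and the dimension of $\mu_f$ are [1, 12]

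$$\lambda_-(f)=-h(f)-e(f),\qquad \dim\mu_f=d-\frac{e(f)}{h(f)+e(f)}. \tag{4}$$

**2. Dissipation along the observations.** A common way of estimating Lyapunov exponents is to multiply the Jacobians of a fitted map along the observed trajectory; see, for example, [4]. For ergodic $\mu$ and the map $f_\sigma$, the resulting estimate of the dissipation converges to

$$\hat e(\sigma):=-\int\log|\det Df_\sigma(y)|\;p_\sigma(y)\,dy\in(-\infty,\infty].$$

Our first result needs neither hyperbolicity nor mixing.

THEOREM 2.1. *Let $F$ be a $C^2$ diffeomorphism of $\mathbb T^d$, let $\mu$ be an invariant probability measure with $e(F,\mu)>0$, and let $q$ be the standard Gaussian density. Put $L:=\max_{\operatorname{supp}\mu}\|D(F^{-1})\|$. Then $L>1$ and*

$$\liminf_{\sigma\to0}\hat e(\sigma)\ \ge\ \frac{L^2+1}{L^2-1}\;e(F,\mu).$$

This theorem does not describe the forecaster's own exponents. The function $Df_\sigma$ oscillates at scale $\sigma$, and at that scale the orbits of $f_\sigma$ need not be distributed like the data.

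**3. Dissipation of the iterated forecaster.** We now let $f_\sigma$ generate its own trajectories. The system will be close to an automorphism of the following kind.

ASSUMPTION A. We have $d\ge2$, and $A\in GL(d,\mathbb Z)$ has a simple eigenvalue $\theta$ with $|\theta|=e^{-\lambda}<1$. All other eigenvalues have modulus greater than $1$.

For $d=2$ every hyperbolic automorphism qualifies. Let $\xi$ be a unit normal to the unstable hyperplane of $A$, so that $A^{\mathsf T}\xi=\theta\xi$. For $\psi\in\mathcal S$ put $\hat\psi(t):=\int\psi(z)e^{-it\xi\cdot z}dz$, and define

$$k(t):=-t\,\hat q'(t),\qquad K(t):=\sum_{j\in\mathbb Z}k(\theta^jt),\qquad t\ne0 .$$

The set $\mathcal D:=\{1\le|t|<e^\lambda\}$ is a fundamental domain for multiplication by $\theta$. We need the constants

$$\kappa_-:=\min|1+K|^2,\qquad \kappa_+:=\max|1+K|^2,\qquad \kappa:=\frac1{2\lambda}\int_{\mathcal D}|1+K(t)|^2\frac{dt}{|t|}.$$

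Since $\int_{\mathcal D}K\,dt/|t|=\int_{\mathbb R}k\,dt/|t|=2$, Jensen's inequality gives a bound that does not involve the noise distribution:

$$\kappa\ge(1+1/\lambda)^2. \tag{5}$$

THEOREM 3.1. *Let Assumptions A and N hold, and let $\epsilon>0$. There is a $C^2$-neighborhood $\mathcal U$ of $A$ with the following property. For every $C^\infty$ map $F\in\mathcal U$ there is a $\sigma_0>0$ such that the forecasters* (3) *with $\mu=\mu_F$ and $\sigma\le\sigma_0$ are Anosov diffeomorphisms conjugate to $F$, and:*

(i) *As $\sigma\to0$, we have $f_\sigma\to F$ uniformly, $\mu_{f_\sigma}\to\mu_F$ weakly, and $h(f_\sigma)\to h(F)$.*

(ii) *The dissipation satisfies*

$$(\kappa_--\epsilon)\,e(F)\le\liminf_{\sigma\to0}e(f_\sigma)\le\limsup_{\sigma\to0}e(f_\sigma)\le(\kappa_++\epsilon)\,e(F).$$

(iii) *As $r\to0$, all accumulation points of*

$$\frac1{\log(\sigma_0/r)}\int_r^{\sigma_0}e(f_\sigma)\,\frac{d\sigma}\sigma$$

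*lie between $(\kappa-\epsilon)\,e(F)$ and $(\kappa+\epsilon)\,e(F)$.*

The error terms are proportional to $e(F)$, however small $e(F)$ is compared with the distance from $F$ to $A$. Taking $\epsilon<\kappa-1$ and using (4), we therefore obtain a dichotomy on a whole neighborhood.

COROLLARY 3.2. *Let Assumptions A and N hold. For all $C^\infty$ maps $F$ sufficiently $C^2$-close to $A$, the following are equivalent:*

(a) *$\lambda_-(f_\sigma)\to\lambda_-(F)$ as $\sigma\to0$;*

(b) *$\dim\mu_{f_\sigma}\to\dim\mu_F$ as $\sigma\to0$;*

(c) *$\mu_F$ is absolutely continuous.*

By the periodic orbit criterion of Section 1, (c) fails for an open and dense set of such maps.

EXAMPLE 3.3 (*Gaussian noise*). For standard Gaussian noise, $k(t)=t^2e^{-t^2/2}$ is positive. Thus $\kappa_->1$, and the bias is present at every small noise level. Poisson summation gives

$$|\lambda K-1|\le2\sum_{m\ge1}|\Gamma(1+i\pi m/\lambda)| .$$

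For the cat map $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ we have $\lambda=0.9624\ldots$, and the right side is less than $0.055$. Hence every smooth $F$ near $A$ with $e(F)>0$ satisfies

$$3.9\,e(F)\le e(f_\sigma)\le4.4\,e(F)\qquad\text{for all sufficiently small }\sigma .$$

This applies to $F(x)=Ax+a(\sin2\pi x_1,0)$ with small $a\neq0$, because $\det DF(0)=1+2\pi a$.

EXAMPLE 3.4 (*The least harmful noise*). Take a symmetric $Z$ and replace it by $e^{\lambda U}Z$, where $U$ is independent of $Z$ and uniform on $[0,1]$. This replaces $K$ by its mean $1/\lambda$. Then $\kappa_-=\kappa=\kappa_+=(1+1/\lambda)^2$, so (5) is sharp.

The bias is inherited by actual learning methods. Let $u_i\in(-\frac12,\frac12]^d$ represent $\tilde x_{i+1}-A\tilde x_i$ modulo $\mathbb Z^d$. Let $H$ be the Sobolev space $H^s(\mathbb T^d)$ with $s>d/2+2$. The least squares SVM is $\hat f_n:=A+\hat u_n$, where $\hat u_n\in H^d$ minimizes $r_n\|u\|^2+n^{-1}\sum_{i<n}|u_i-u(\tilde x_i)|^2$.

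COROLLARY 3.5. *In Theorem 3.1, let $q$ have compact support, let $x_0\sim\mu_F$, and let $\mathcal U$ and $\sigma$ be sufficiently small. If $r_n\to0$ and $nr_n^2\to\infty$, then $\hat f_n$ is an Anosov diffeomorphism with probability tending to one, and $e(\hat f_n)\to e(f_\sigma)$ in probability.*

**4. Discussion.** Theorem 2.1 is global, whereas Theorem 3.1 is restricted to a neighborhood of a linear map. Several questions remain.

*Strong dissipation.* Far from $A$ we do not know whether $f_\sigma$ is hyperbolic, or even invertible. In particular, we do not know whether part (i) of Theorem 3.1 holds for all hyperbolic attractors.

*Several contracting directions.* One-dimensionality of the stable leaves is used in Lemmas 6.1 and 6.6. It would be interesting to know how the bias is shared among several negative exponents.

*Lead time and memory.* Theorem 3.1 also applies to $A^j$, that is, to forecasting $j$ steps in one go. As $j$ grows, $\int_{\mathcal D}|K|^2dt/|t|$ stays bounded, so $\kappa=1+O(1/j)$. A longer lead time thus makes the leading factor small, although by (5) it never equals $1$. We have not treated forecasters that use several past observations.

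**5. Proof of Theorem 2.1.** Write $e:=e(F,\mu)$ and $B:=D(F^{-1})$. Then $0<e=\int\log|\det B|\,d\mu\le d\log L$, so $L>1$. Put

$$I(\sigma):=\sigma^2\int\frac{|\nabla p_\sigma|^2}{p_\sigma}\,dy,\qquad S(\sigma):=-\int p_\sigma\log p_\sigma\,dy .$$

We first compare $\hat e$ with $I$. Differentiating (3) gives

$$Df_\sigma(y)=\sigma^{-2}\operatorname{Cov}(F(X),X\mid Y=y),$$

where $X=y-\sigma Z$. In the same way,

$$V(y):=\operatorname{Cov}(Z\mid Y=y)=\mathrm{Id}+\sigma^2D^2\log p_\sigma(y)\ge0. \tag{6}$$

Integration by parts gives $\mathbb E\operatorname{tr}V(Y)=d-I(\sigma)$, and in particular $I\le d$. By Taylor's formula, $DF(Y)^{-1}Df_\sigma(Y)=V(Y)+R$ with $\mathbb E\|R\|=O(\sigma)$. For any matrix $T$, the number $\log|\det T|$ is at most the sum of the singular values minus $d$. Therefore

$$\hat e(\sigma)\ge e+I(\sigma)-o(1). \tag{7}$$

It remains to bound $I$ from below. Fix $M>L$, and choose a periodic $C^1$ matrix field $C$ with $CC^{\mathsf T}=M^2\mathrm{Id}-BB^{\mathsf T}$ on $\operatorname{supp}\mu$. Let $Z'$ be an independent copy of $Z$, put $Z'':=Z'\mathbf 1_{\{|Z'|\le\sigma^{-1/2}\}}$, and define

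$$U:=F^{-1}(Y)+\sigma C(Y)Z'',\qquad U':=F^{-1}(X)+\sigma\big(B(X)Z+C(X)Z'\big).$$

Since $\mu$ is invariant, $U'$ has density $p_{M\sigma}$. Moreover, $\mathbb E|U-U'|^2=o(\sigma^2)$.

Given $Z''$, the variable $U$ is the image of $Y$ under a diffeomorphism whose $C^1$-distance from $F^{-1}$ is $O(\sigma^{1/2})$. By the change of variables formula and concavity, the differential entropy of $U$ on $\mathbb T^d$ is at least $S(\sigma)+e-o(1)$.

This entropy is also at most $-\mathbb E\log p_{M\sigma}(U)$. We estimate the latter as in [15]. By (6) at noise level $M\sigma$,

$$-\log p_{M\sigma}(U)\le-\log p_{M\sigma}(U')+|\nabla\log p_{M\sigma}(U')|\,|U-U'|+\frac{|U-U'|^2}{2M^2\sigma^2}.$$

Because $I\le d$, the right side has expectation $S(M\sigma)+o(1)$. Hence $e\le S(M\sigma)-S(\sigma)+o(1)$.

By de Bruijn's identity [19], $dS/d(\sigma^2)=I(\sigma)/(2\sigma^2)$. This derivative is nonincreasing, since convolution decreases Fisher information. Thus

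$$e\le\tfrac12(M^2-1)I(\sigma)+o(1).$$

Inserting this into (7) and letting $M\downarrow L$ proves the theorem. $\square$

**6. Proof of Theorem 3.1.** We show that, at scale $\sigma$, the measure $\mu=\mu_F$ is a small perturbation of Lebesgue measure. Both $e(F)$ and $e(f_\sigma)$ are then, to leading order, quadratic forms in this perturbation. The symmetries of the problem determine these forms up to one measure on $\mathcal D$.

The neighborhood $\mathcal U$ will be shrunk finitely many times. Constants in $C$ and $O(\cdot)$ may depend on $A$, on $q$ and on fixed test functions, but not on $F\in\mathcal U$, on $\sigma$ or on the point. Constants in $O_F(\cdot)$ may also depend on $F$. A term $o(1)$ tends to zero as $\sigma\to0$ for fixed $F$, uniformly in the point.

6.1. *Some facts on Anosov diffeomorphisms.* Let $E^u_A$ and $E^s_A$ be the invariant subspaces of $A$, and let $\Pi$ be the projection onto $E^u_A$ along $E^s_A$. We use the following standard results; see [2, 10, 12, 16].

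(H1) Every $f$ that is $C^1$-close to $A$ is an Anosov diffeomorphism, conjugate to $A$ by a homeomorphism that differs from the identity by a periodic map. Its invariant bundles converge uniformly to those of $A$ as $f\to A$. In $\mathbb R^d$, its unstable leaves are global graphs over $\Pi x$, and its stable leaves are global graphs over $\xi\cdot x$. We denote by $J^u_f$ and $J^s_f$ the Jacobians along the leaves in these coordinates, and drop the index when $f=F$.

(H2) For $F\in\mathcal U$ the bundles $E^u,E^s$, and hence $J^u,J^s$, are Hölder continuous with a common exponent $\alpha\in(0,1)$ and a common constant.

(H3) If $f$ in (H1) is $C^2$, then $\mu_f$ is the unique equilibrium state of $-\log J^u_f$, and this potential has pressure zero. Among such maps, $\mu_f$ depends weakly continuously on $f$ in the $C^1$ topology.

(H4) On the unstable leaf through $x$, in the coordinate $\Pi x'$, the conditional measure of $\mu$ has a density proportional to

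$$\varrho(x,x')=\prod_{j\ge1}\frac{J^u(F^{-j}x)}{J^u(F^{-j}x')} .$$

The function $\log\varrho(x,\cdot)$ is Lipschitz along the leaf, uniformly in $x$.

(H5) The pressure of $F$ is a real analytic function on each Hölder space, and its derivative at a potential is the equilibrium state.

6.2. *The SRB measure at small scales.* Put

$$\|\psi\|_0:=\sup(1+|z|)^{d+2}|\psi|,\qquad \|\psi\|_1:=\sup(1+|z|)^{d+3}(|\psi|+|\nabla\psi|).$$

The blow-up of $\mu$ at $y$, its deviation from Lebesgue measure, and the size of this deviation are

$$\Lambda_y\psi:=\frac{\mu*\psi_\sigma(y)}{p_\sigma(y)},\qquad \ell_y(\psi):=\Lambda_y\psi-\int\psi,\qquad \beta_\sigma(y):=\sup_{\|\psi\|_1\le1}|\ell_y(\psi)| .$$

We often omit $y$ and $\sigma$. Let $\mathcal S_0$ be the space of real Schwartz functions with integral zero. On $\mathcal S_0$ we have $\ell=\Lambda$, and in general $\ell(\psi)=\Lambda(\psi-q\int\psi)$.

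LEMMA 6.1. *As $F\to A$ in $C^2$, we have $\sup_{y,\sigma}\beta_\sigma(y)\to0$. Moreover, for $F\in\mathcal U$,*

$$|\Lambda_y\psi|\le C\|\psi\|_0,\qquad p_\sigma(y)\le C(1+|z|)^{d+1}p_\sigma(y+\sigma z). \tag{8}$$

PROOF. Let $F\to A$ along a sequence, with $y$ and $\sigma>0$ varying arbitrarily along it. We claim that the images of $\mu$ under $x\mapsto(y-x)/\sigma$, suitably normalized, converge vaguely to Lebesgue measure. By (H3), $\mu$ converges to Lebesgue measure on $\mathbb T^d$. Together with periodicity this proves the claim for $\sigma\ge1$, so assume $\sigma<1$.

Let $\gamma_y(s)$ be the point on the stable leaf of $y$ with $\xi\cdot(\gamma_y(s)-y)=s$. Let $\Gamma_y(s,u)$ be the point on the unstable leaf of $\gamma_y(s)$ with $\Pi(\Gamma_y(s,u)-\gamma_y(s))=u$. By (H1), $\Gamma_y$ is a homeomorphism from $\mathbb R\times E^u_A$ onto $\mathbb R^d$. The map $\Gamma_y-y$ differs from a fixed linear isomorphism by at most $|s|+|u|$ times a factor tending to zero. By (H4), in these coordinates $\mu$ has the form

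$$\varrho\big(\gamma_y(s),\Gamma_y(s,u)\big)\,du\;\tau_y(ds)$$

for a Radon measure $\tau_y$ on $\mathbb R$.

Each factor of $\varrho$ tends to $1$ uniformly. For bounded $u$, the logarithms of the factors are dominated by a geometric sequence, by (H2). Thus $\varrho\to1$ uniformly for bounded $u$. Since $\mu$ tends to Lebesgue measure, $\tau_y$ tends vaguely to a fixed positive multiple of Lebesgue measure, for any choice of the base points.

Write $J^s_j$ and $J^u_j$ for the Jacobians of $F^j$. Take the least $j$ with $J^s_j(F^{-j}y)\le\sigma$ and put $y':=F^{-j}y$. Then $J^s_j(y')/\sigma\in[C^{-1},1]$. Define $T$ by $F^j\gamma_{y'}(s)=\gamma_y(T(s))$. The chain rule and the invariance of $\mu$ give

$$T(0)=0,\qquad |T'|=J^s_j\circ\gamma_{y'},\qquad \tau_y=T_*\big((J^u_j\circ\gamma_{y'})^{-1}\tau_{y'}\big).$$

The domination argument used for $\varrho$ also applies along stable leaves. It shows that $J^s_j(\gamma_{y'}(s))/J^s_j(y')$ and $J^u_j(\gamma_{y'}(s))/J^u_j(y')$ tend to $1$, uniformly in $j$ and for bounded $s$. Hence the image of $\tau_y$ under $s\mapsto s/\sigma$, suitably normalized, tends to Lebesgue measure. Together with the properties of $\Gamma_y$ and $\varrho$, this proves the claim.

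The claim implies that, for small $\mathcal U$, doubling the radius of any ball multiplies its $\mu$-measure by at most $2^{d+1}$. It also implies that $\sigma^dp_\sigma(y)$ is comparable to the $\mu$-measure of the ball of radius $\sigma$ around $y$. These two facts give (8). Finally, the unit ball of $\|\cdot\|_1$ is precompact for $\|\cdot\|_0$. By (8), the vague convergence is therefore uniform on this ball. $\square$

Let $\delta=\delta(F)$ be the largest of $\|F-A\|_{C^2}$, $\sup\beta$ and the maximal angle between $E^u(x)$ and $E^u_A$. Then $\delta\to0$ as $F\to A$. Write $B_y:=D(F^{-1})(y)$.

LEMMA 6.2. *For $\psi\in\mathcal S_0$ the following hold.*

(a) $\beta(y+\sigma z)\le C(1+|z|)^{2d+4}\beta(y)$.

(b) $\sigma\partial_i\ell(\psi)=\ell(\partial_i\psi)-\ell(\psi)\ell(\partial_iq)$. *Hence* $\sigma^{|\gamma|}\partial^\gamma\ell(\psi)=\ell(\partial^\gamma\psi)+O(\beta^2)$ *for every multi-index $\gamma$.*

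(c) $p_\sigma(F^{-1}y)/p_\sigma(y)=\Lambda_y(q\circ B_y)+o(1)$, *and* $\ell_{F^{-1}y}(\psi)=\ell_y(\psi\circ A^{-1})+O(\delta\beta(y))+o(1)$.

(d) *For $\varphi\in\mathcal S$ and unit vectors $v\in E^u(y)$, we have* $\ell_y(\partial_v\varphi)=O_F(\sigma^\alpha)$. *For unit vectors $v\in E^u_A$, we have* $\ell(\partial_v\varphi)=O(\delta\beta)+o(1)$.

PROOF. For $\varphi$ with integral zero we have

$$\ell_{y+\sigma z}(\varphi)=\ell_y(\varphi(\cdot+z))\,\frac{p_\sigma(y)}{p_\sigma(y+\sigma z)} ,$$

so (a) follows from (8). Part (b) is the quotient rule.

For (c), let $\varphi\in\mathcal S$. The invariance of $\mu$ gives $\mu*\varphi_\sigma(F^{-1}y)=\mu*\tilde\varphi_\sigma(y)$, where

$$\tilde\varphi(z):=\varphi\big(\sigma^{-1}(F^{-1}y-F^{-1}(y-\sigma z))\big).$$

Since $F^{-1}$ is bi-Lipschitz and $C^2$, we have $\|\tilde\varphi-\varphi\circ B_y\|_0=o(1)$. Apply this to $q$ and to $\psi$. It remains to note that $\Lambda_y(q\circ B_y)=1+O(\delta)$, and that $\psi\circ B_y-\psi\circ A^{-1}$ has integral zero and norm $\|\cdot\|_1=O(\delta)$.

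For (d), extend $v$ to the vector field $v(x)\in E^u(x)$ with $\Pi v(x)=\Pi v$. Integration by parts along the leaves and (H4) give

$$\Big|\int\partial_{v(x)}G\,d\mu\Big|=O_F\Big(\int|G|\,d\mu\Big),\qquad G\in\mathcal S .$$

Take $G(x)=\varphi((y-x)/\sigma)$, and use $|v(x)-v|\le C|x-y|^\alpha$ and (8). This proves the first statement. The second follows because every unit vector in $E^u_A$ is within $O(\delta)$ of one in $E^u(y)$. $\square$

6.3. *A quadratic form.* For $\psi,\varphi\in\mathcal S_0$ define

$$Q_\sigma(\psi,\varphi):=\int\ell(\psi)\ell(\varphi)\,d\mu,\qquad N=N(F):=\limsup_{\sigma\to0}\int\beta_\sigma^2\,d\mu .$$

For vector-valued arguments we sum over the components. By Lemma 6.2(a), uniformly in $a\in(0,1]$,

$$C^{-1}\int\beta_\sigma^2\,d\mu\le\int\beta_\sigma^2\,p_{a\sigma}\,dy\le C\int\beta_\sigma^2\,d\mu. \tag{9}$$

LEMMA 6.3. *For $\psi,\varphi\in\mathcal S_0$,*

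$$Q_\sigma(\psi,\varphi)=\int\frac{(\mu*\psi_\sigma)(\mu*\varphi_\sigma)}{p_\sigma}\,dy+O(\delta N)+o(1).$$

PROOF. Put $G:=\ell(\psi)\ell(\varphi)$, so that $|G|+\sigma|\nabla G|\le C\beta^2$. Let $\chi$ be a smooth probability density on the unit ball, and put $\chi^y(z):=\chi(z)G(y-\sigma z)$. Then $\|\chi^y\|_1\le C\beta(y)^2$, and

$$\int G\,d\mu=\int\Lambda_y(\chi^y)\,p_\sigma(y)\,dy=\iint\chi(z)G(y)\,p_\sigma(y+\sigma z)\,dz\,dy+O\Big(\int\beta^3p_\sigma\,dy\Big).$$

For $|z|\le1$ we have $p_\sigma(y+\sigma z)=(1+O(\delta))p_\sigma(y)$. The assertion now follows from (9). $\square$

The next lemma shows that finitely many test functions control $N$. Let $g$ be the standard Gaussian density.

LEMMA 6.4. *We have $N\le C\limsup_{\sigma\to0}Q_\sigma(\nabla g,\nabla g)$.*

PROOF. Put $P_r:=\mu*g_r$ and $I(r):=r^2\int|\nabla P_r|^2/P_r\,dy$. Let $\int\psi=0$ and $\|\psi\|_1\le1$. Since $\partial_rP_r=r\Delta P_r$,

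$$\mu*\psi_\sigma=P_\sigma*\psi_\sigma-\int_0^1(a\sigma\nabla P_{a\sigma})*(\nabla\psi)_\sigma\,da .$$

In the first term, replace $P_\sigma(y-\sigma z)$ by $P_\sigma(y-\sigma z)-P_\sigma(y)$ and write this difference as a line integral. Taking the supremum over $\psi$, we get

$$\beta_\sigma p_\sigma\le C\,\omega_\sigma*|\sigma\nabla P_\sigma|+C\int_0^1\omega_\sigma*|a\sigma\nabla P_{a\sigma}|\,da,$$

where $\omega(z):=|z|^{1-d}(1+|z|)^{-3}$.

For $a=1$ we have $\|\omega*g\|_0\le C$. In the integral term $\omega$ may be replaced by $\omega^0(z):=(1+|z|)^{-d-2}$, and $\|\omega^0*g_a\|_0\le C$ for all $a\le1$. So (8) gives $\omega_\sigma*P_\sigma\le Cp_\sigma$ and $\omega^0_\sigma*P_{a\sigma}\le Cp_\sigma$. The Cauchy–Schwarz inequality, applied inside each convolution, yields

$$\int\beta_\sigma^2\,p_\sigma\,dy\le CI(\sigma)+C\int_0^1I(a\sigma)\,da .$$

By (9), $N\le C\limsup I$. Since $P_\sigma/p_\sigma=1+O(\delta)$, Lemma 6.3 gives

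$$I(\sigma)\le CQ_\sigma(\nabla g,\nabla g)+C\delta N+o(1).$$

For small $\mathcal U$ the term $C\delta N$ can be absorbed, as $N$ is finite. $\square$

6.4. *The conjugacy between the system and its forecaster.* Put $\zeta(z):=zq(z)$. Its components lie in $\mathcal S_0$ because the noise is centered. Define

$$w:=\ell(\zeta),\qquad W:=\sigma Dw .$$

Thus $w(y)$ is the conditional mean of the noise. By Lemma 6.2(b), $\sigma^j|D^jw|\le C\beta$ for each $j$.

Insert the second-order Taylor formula for $F(y-\sigma z)$ into (3). This gives $f_\sigma=F-\sigma DF\,w+\sigma^2R$. By (8) and the quotient rule, $\sigma^j|D^jR|=O_F(1)$ for $j\le2$. Consequently,

$$f_\sigma=F-\sigma DF\,w+O_F(\sigma^2),\qquad Df_\sigma=DF\,(\mathrm{Id}-W)+O_F(\sigma),\qquad D^2f_\sigma=O_F(\sigma^{-1}). \tag{10}$$

For small $\sigma$, the map $f_\sigma$ is therefore within $O(\delta)+o(1)$ of $A$ in $C^1$. By (H1) it is Anosov, and

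$$\Psi\circ F=f_\sigma\circ\Psi$$

for a homeomorphism $\Psi=\mathrm{id}+\sigma\eta$ with $\eta$ periodic.

Using (10), $|DF-A|\le\delta$ and $|w\circ\Psi-w|\le C\delta|\eta|$, we can rewrite the conjugacy equation as

$$\eta\circ F-A\eta=-Aw+O\big(\delta(\beta+|\eta|)\big)+o(1). \tag{11}$$

Since $A$ is hyperbolic, the operator $\eta\mapsto\eta\circ F-A\eta$ is invertible by geometric series, both on bounded functions and on $L_2(\mu)$. The norm of the inverse is bounded in terms of $A$. Absorbing the error term, we obtain

$$\|\eta\|_\infty\le C\delta+o(1),\qquad \|\eta\|_{L_2(\mu)}\le C\sqrt N+o(1). \tag{12}$$

The inner product of (11) with $\xi$ is a scalar equation with multiplier $\theta$. Solving it gives

$$\Big\|\,\xi\cdot\eta+\sum_{j\ge1}\theta^j\,(\xi\cdot w)\circ F^{-j}\Big\|_{L_2(\mu)}\le C\delta\sqrt N+o(1). \tag{13}$$

LEMMA 6.5. *Part* (i) *of Theorem 3.1 holds, and*

$$e(f_\sigma)-e(F)=-\int\log\det(\mathrm{Id}-W\circ\Psi)\,d\mu+o(1).$$

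PROOF. Write $f=f_\sigma$. By Lemma 6.2(b) and (d), $W(y)$ is $O_F(\sigma^\alpha)$ on $E^u(y)$. By (10), (12) and (H2), the maps $Df(\Psi x)$ and $DF(x)$ therefore agree on $E^u(x)$ up to $O_F(\sigma^\alpha)$.

Matrices near $A$ act as uniform contractions on hyperplanes near $E^u_A$, in an adapted metric. Hence the largest distance $b$ between $E^u_f(\Psi x)$ and $E^u(x)$ satisfies $b\le cb+O_F(\sigma^\alpha)$ with some $c<1$. It follows that $b=O_F(\sigma^\alpha)$ and

$$\log J^u_f\circ\Psi=\log J^u+O_F(\sigma^\alpha). \tag{14}$$

The measure $\nu:=(\Psi^{-1})_*\mu_f$ is $F$-invariant and has entropy $h(f)$. By (H3) and (14),

$$h(f)-\int\log J^u\,d\nu=O_F(\sigma^\alpha).$$

We now use the effective uniqueness of equilibrium states; compare [18]. Fix $\gamma\in(0,\alpha]$ and let $\|G\|_{C^\gamma}\le1$. For small $|t|$, the variational principle and (H5) give

$$O_F(\sigma^\alpha)+t\int G\,d\nu\le \operatorname{Pressure}(-\log J^u+tG)\le t\int G\,d\mu+O_F(t^2).$$

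Choosing $t=\pm\sigma^{\alpha/2}$, we find

$$\Big|\int G\,d\nu-\int G\,d\mu\Big|=O_F\big(\sigma^{\alpha/2}\|G\|_{C^\gamma}\big),\qquad G\in C^\gamma. \tag{15}$$

Together with (10), (12) and (14), this proves part (i).

Next, $\Psi$ is Hölder continuous uniformly in $\sigma$. Indeed, let $M$ be a Lipschitz constant of $F$ and $F^{-1}$. If $|x-x'|\le M^{-j}$, then both distances $|f^{\pm j}\Psi x-f^{\pm j}\Psi x'|$ are at most $3$. Since $f$ is $C^1$-close to $A$, the cone condition shows that one of them is at least $C^{-1}c_1^j|\Psi x-\Psi x'|$, with $c_1>1$ depending only on $A$. This gives a Hölder exponent $\alpha'\in(0,1]$ and a constant that do not depend on $\sigma$.

The function $G:=\log|\det Df|\circ\Psi$ is bounded, and its $C^{\alpha'}$-norm is $O_F(\sigma^{-1})$ by (10). By interpolation, its $C^\gamma$-norm is $O_F(\sigma^{-\alpha/4})$ for $\gamma=\alpha\alpha'/4$. So (15) yields

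$$e(f)=-\int G\,d\nu=-\int G\,d\mu+o(1).$$

The assertion now follows from (10). $\square$

6.5. *Passing to the limit.* A *mean* is a linear functional $\mathbb L$ on bounded measurable functions of small $\sigma$ such that $\liminf u\le\mathbb Lu\le\limsup u$ as $\sigma\to0$. For a given $u$, ultralimits along suitable sequences provide means attaining either bound. Likewise, every accumulation point of the logarithmic averages of $u$ is attained by a mean that is *scale invariant*, that is, invariant under $\sigma\mapsto a\sigma$ for all $a>0$.

Call a quantity $u=u(F,\sigma)$ *quadratic* if $\limsup_{\sigma\to0}|u|\le CN(F)$ for all $F\in\mathcal U$. Fix a sequence $F_m\to A$ with $N(F_m)>0$, means $\mathbb L_m$, and a free ultrafilter on $\mathbb N$. For quadratic $u$ put

$$[u]:=\lim_m\frac{\mathbb L_m\,u(F_m,\cdot)}{N(F_m)},$$

the limit being taken along the ultrafilter. This is linear and monotone in $u$, and it vanishes on terms of the form $O(\delta N)+o(1)$.

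The next lemma rests on the fact that blow-ups of a measure acquire translation and scaling symmetries, a principle familiar from the theory of scenery flows [8].

LEMMA 6.6. *There is a symmetric Radon measure $\rho$ on $\mathbb R\setminus\{0\}$, invariant under $t\mapsto\theta t$, such that*

$$[Q_\sigma(\psi,\varphi)]=\int\hat\psi\,\overline{\hat\varphi}\,d\rho,\qquad\psi,\varphi\in\mathcal S_0. \tag{16}$$

*If all $\mathbb L_m$ are scale invariant, then $\rho$ is a multiple of $dt/|t|$.*

PROOF. The form $Q:=[Q_\sigma]$ is symmetric, positive semidefinite, and bounded by $\|\psi\|_1\|\varphi\|_1$.

In Lemma 6.3, replacing the denominator by $p_\sigma(y+\sigma z)$ or by $p_{a\sigma}(y)$, for fixed $z$ or $a$, changes it by a factor $1+O(\delta)$. Hence $Q$ is translation invariant. For scale invariant means we also get $Q(\psi_a,\varphi_a)=Q(\psi,\varphi)$. Lemma 6.2(c) and the invariance of $\mu$ give

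$$Q(\psi\circ A^{-1},\varphi\circ A^{-1})=Q(\psi,\varphi).$$

By Lemma 6.2(d), $Q$ vanishes whenever one argument is a derivative in a direction of $E^u_A$.

A Schwartz function whose integrals over all hyperplanes $\{\xi\cdot z=s\}$ vanish is a finite sum of such derivatives. Thus $Q$ depends only on these hyperplane integrals. For $\psi\in\mathcal S_0$ they form the derivative of a function $\Phi\in\mathcal S(\mathbb R)$. So $Q$ induces a continuous, translation invariant, positive semidefinite form on $\mathcal S(\mathbb R)$. By the Bochner–Schwartz theorem [5], this form equals $\int\hat\Phi_1\overline{\hat\Phi_2}\,d\tilde\rho$ for a unique tempered measure $\tilde\rho\ge0$, which is symmetric because the form is real.

We have $\hat\psi(t)=it\hat\Phi(t)$, and composition with $A^{-1}$ replaces $\hat\psi(t)$ by $\hat\psi(\theta t)$. Invariance under $A$ therefore means that $\tilde\rho$ equals $\theta^2$ times its image under $t\mapsto\theta t$. In particular $\tilde\rho(\{0\})=0$, and $\rho:=t^{-2}\tilde\rho$ is invariant. In the scale invariant case $\rho$ is invariant under all dilations, which gives the last assertion. $\square$

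For the computations below we record that

$$\widehat{\nabla\psi}=it\xi\,\hat\psi,\qquad \xi\cdot\hat\zeta=i\hat q',\qquad \widehat{\operatorname{div}\zeta}=k .$$

All integrals will converge, because the integrands vanish to first order at $0$ and decay rapidly at infinity. They are real by the symmetry of $\rho$.

The following lemma turns integrals of first-order terms into quadratic expressions.

LEMMA 6.7. *Let $\psi\in\mathcal S_0$, and let $G=G_{F,\sigma}$ be smooth periodic functions with $\sigma\nabla G=\ell(\nabla\psi)+O(\delta\beta)+o(1)$. Then $u:=\int G\,d\mu-\int G\,p_\sigma\,dy$ is quadratic, and*

$$[u]=\int\hat\psi\,\big(1-\overline{\hat q}\big)\,d\rho .$$

PROOF. Differentiating $\mathbb E\,G(X+a\sigma Z)$ with respect to $a$ gives

$$-u=\int_0^1\int\sigma\nabla G\cdot(\mu*\zeta_{a\sigma})\,dy\,da .$$

We have $|\mu*\zeta_{a\sigma}|\le C\beta_{a\sigma}p_{a\sigma}$. By the Cauchy–Schwarz inequality and (9), the inner integral is $O(N)+o(1)$, uniformly in $a$. Hence $u$ is quadratic, and the range $a<a_0$ contributes $O(a_0)$ to $[u]$.

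By Lemma 6.3, the range $a\ge a_0$ contributes to $-[u]$ the amount

$$\Big[Q_\sigma\Big(\nabla\psi,\int_{a_0}^1\zeta_a\,da\Big)\Big]=\int\hat\psi(t)\int_{a_0}^1t\,\overline{\hat q'(at)}\,da\,d\rho=\int\hat\psi(t)\,\overline{\big(\hat q(t)-\hat q(a_0t)\big)}\,d\rho .$$

Now let $a_0\to0$ and use dominated convergence. $\square$

We first compute the dissipation of the system. Identity (17) below is a form of the coarse-grained entropy balance used in nonequilibrium statistical mechanics [3].

LEMMA 6.8. *The quantity $e(F)$ is quadratic, and $[e(F)]=\frac12\rho(\mathcal D)$.*

PROOF. Put $\psi^y:=|\det B_y|\,q\circ B_y-q\in\mathcal S_0$ and $G(y):=\ell_y(\psi^y)$. By Lemma 6.2(c),

$$\log p_\sigma(F^{-1}y)-\log p_\sigma(y)=-\log|\det B_y|+\log(1+G(y))+o(1).$$

The left side has $\mu$-integral zero, and $\int\log|\det B_y|\,d\mu=e(F)$. Hence

$$e(F)=\int\log(1+G)\,d\mu+o(1)=\int G\,d\mu-\frac12\int G^2\,d\mu+O(\delta N)+o(1). \tag{17}$$

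Let $\psi:=q\circ A^{-1}-q$. The difference $\psi^y-\psi$ is $O(\delta)$ in every Schwartz seminorm, and $\psi^y$ depends smoothly on $y$. So $G=\ell(\psi)+O(\delta\beta)$, and $G$ satisfies the hypothesis of Lemma 6.7. Moreover, since $\int\psi^x=0$,

$$\int G\,p_\sigma\,dy=\iint\psi^{x+\sigma z}(z)\,dz\,\mu(dx)=O_F(\sigma).$$

Thus $e(F)$ is quadratic.

Put $v:=1-\hat q$, so that $\hat\psi(t)=v(t)-v(\theta t)$. Then (16), (17) and Lemma 6.7 give

$$[e(F)]=\int\Big(\operatorname{Re}\hat\psi\,\overline v-\tfrac12|\hat\psi|^2\Big)d\rho=\frac12\int\big(|v(t)|^2-|v(\theta t)|^2\big)\,d\rho .$$

Split the last integral over the sets $\theta^j\mathcal D$. The sum telescopes to $\rho(\mathcal D)$, because $v(0)=0$ and $v(\pm\infty)=1$. $\square$

LEMMA 6.9. *The quantity $e(f_\sigma)$ is quadratic, and*

$$[e(f_\sigma)]=\frac12\int_{\mathcal D}|1+K|^2\,d\rho .$$

PROOF. Expand the integrand of Lemma 6.5 in $W$ and $\eta$. By Lemma 6.2(a) and (b), the remainder is $O(\beta^3+\beta^2|\eta|+\beta|\eta|^2)$. With (12) we get

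$$e(f_\sigma)-e(F)=\int\operatorname{tr}W\,d\mu+\frac12\int\operatorname{tr}(W^2)\,d\mu+\int\eta\cdot\sigma\nabla\operatorname{tr}W\,d\mu+O(\delta N)+o(1). \tag{18}$$

We show that each of the three integrals is quadratic, and evaluate it.

For the first, integration by parts and Lemma 6.3 give

$$\int\operatorname{tr}W\,p_\sigma\,dy=-\int w\cdot\sigma\nabla p_\sigma\,dy=-Q_\sigma(\zeta,\nabla q)+O(\delta N)+o(1).$$

By (16), the bracket of this expression is $\int k\,\overline{\hat q}\,d\rho$. Lemma 6.7 applies to $G=\operatorname{tr}W$ with $\psi=\operatorname{div}\zeta$, and adds $\int k(1-\overline{\hat q})\,d\rho$. Thus

$$\Big[\int\operatorname{tr}W\,d\mu\Big]=\int k\,d\rho .$$

For the second, $W_{ij}=\ell(\partial_j\zeta_i)+O(\beta^2)$, so that

$$\Big[\int\operatorname{tr}(W^2)\,d\mu\Big]=\int t^2|\xi\cdot\hat\zeta|^2\,d\rho=\int|k|^2\,d\rho .$$

The third integral is quadratic by (12). By Lemma 6.2(b) and (d),

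$$\sigma\nabla\operatorname{tr}W=\xi\,\ell(\partial_\xi\operatorname{div}\zeta)+O(\delta\beta)+o(1).$$

So only $\xi\cdot\eta$ contributes, and we may insert the series (13). Its terms with $j>J$ contribute $O(|\theta|^J)$ to the bracket. For fixed $j$, repeated use of Lemma 6.2(c) shows that $(\xi\cdot w)\circ F^{-j}$ and $\ell((\xi\cdot\zeta)\circ A^{-j})$ differ by $O(\delta\sqrt N)+o(1)$ in $L_2(\mu)$. The $j$th term therefore contributes

$$-\theta^j\int it\,k(t)\;\overline{i\hat q'(\theta^jt)}\,d\rho=\int k(t)\,\overline{k(\theta^jt)}\,d\rho .$$

By the invariance of $\rho$, this number is unchanged when $j$ is replaced by $-j$. Letting $J\to\infty$ and adding the three contributions to (18), we obtain

$$[e(f_\sigma)-e(F)]=\int k\,d\rho+\frac12\int k\,\overline K\,d\rho=\int_{\mathcal D}\Big(\operatorname{Re}K+\tfrac12|K|^2\Big)d\rho .$$

Adding Lemma 6.8 completes the square. $\square$

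6.6. *Proof of Theorem 3.1.* The conjugacy and part (i) were established in Section 6.4.

If $N(F)=0$, then $e(F)=0$ and $e(f_\sigma)\to0$, because both quantities are quadratic. In this case (ii) and (iii) hold. Suppose, then, that one of the inequalities in (ii) or (iii) fails along a sequence $F_m\to A$. We may assume $N(F_m)>0$ for all $m$.

The number $[e(F)]$ does not depend on the means $\mathbb L_m$, since $e(F)$ does not depend on $\sigma$. We claim that it is positive. To see this, choose means that attain $\limsup_{\sigma\to0}Q_\sigma(\nabla g,\nabla g)$. Lemma 6.4 gives $[Q_\sigma(\nabla g,\nabla g)]>0$, so the corresponding $\rho$ is not zero. By its invariance $\rho(\mathcal D)>0$, and Lemma 6.8 proves the claim.

Now choose means that witness the supposed failure, scale invariant ones in the case of (iii). For the corresponding $\rho$, Lemmas 6.8 and 6.9 give

$$\lim_m\frac{\mathbb L_m\,e(f_\sigma)}{e(F_m)}=\frac{[e(f_\sigma)]}{[e(F)]}=\frac1{\rho(\mathcal D)}\int_{\mathcal D}|1+K|^2\,d\rho .$$

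The right side lies in $[\kappa_-,\kappa_+]$. For scale invariant means it equals $\kappa$, by Lemma 6.6. In either case we have a contradiction. $\square$

## APPENDIX: PROOF OF COROLLARY 3.5

For small $\mathcal U$ and $\sigma$ no wrapping occurs, so that

$$u_i=(F-A)(F^ix_0)+\sigma Z_{i+1}-\sigma AZ_i .$$

The regression function of $u_i$ on $\tilde x_i$ is thus $f_\sigma-A$. We treat one coordinate at a time and denote the corresponding coordinate of $f_\sigma-A$ by $u^*$. It is smooth, so $u^*\in H$.

Let $u^{(r)}$ be the infinite-sample SVM with regularization parameter $r$. Then $\|u^{(r)}\|_H\le\|u^*\|_H$, and $u^{(r)}\to u^*$ in $L_2(p_\sigma dy)$ as $r\to0$. Since $p_\sigma>0$, every weak limit point in $H$ equals $u^*$. The norm bound then gives convergence in $H$.

Let $(e_j)$ be the real trigonometric orthonormal basis of $H$. The stability bound of [20], Theorem 5.13, written in this basis, states that

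$$\|\hat u_n-u^{(r_n)}\|_H^2\le\frac4{r_n^2}\sum_j\Big(\frac1n\sum_{i<n}\big(V_{ij}-\mathbb EV_{ij}\big)\Big)^2,\qquad V_{ij}:=\big(u^{(r_n)}(\tilde x_i)-u_i\big)e_j(\tilde x_i).$$

Each $V_{ij}$ is a function of $(F^ix_0,Z_i,Z_{i+1})$ whose Lipschitz norm is at most a constant times $\|e_j\|_{C^1}$, uniformly in $n$. At lags of at least $2$ the noise can be integrated out, and the correlations of Lipschitz functions under $\mu_F$ decay exponentially [2]. Since $\sum_j\|e_j\|_{C^1}^2<\infty$, the expectation of the right side is $O_F(n^{-1}r_n^{-2})$.

Hence $\hat f_n-f_\sigma\to0$ in probability in $H^d$, and so in $C^2$. The assertions follow from (H1) and (H3). $\square$

## REFERENCES

[1] Barreira, L., Pesin, Ya. and Schmeling, J. (1999). Dimension and product structure of hyperbolic measures. *Ann. of Math.* **149** 755–783.

[2] Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Math. **470**. Springer, Berlin.

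[3] Breymann, W., Tél, T. and Vollmer, J. (1996). Entropy production for open dynamical systems. *Phys. Rev. Lett.* **77** 2945–2948.

[4] Eckmann, J.-P., Kamphorst, S. O., Ruelle, D. and Ciliberto, S. (1986). Liapunov exponents from time series. *Phys. Rev. A* **34** 4971–4979.

[5] Gelfand, I. M. and Vilenkin, N. Ya. (1964). *Generalized Functions* **4**. Academic Press, New York.

[6] Hang, H. and Steinwart, I. (2017). A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *Ann. Statist.* **45** 708–743.

[7] Herz, A., Pals, M., Durstewitz, D. and Koppe, G. (2026). The dynamic-probabilistic consistency gap in chaotic surrogate modeling. arXiv:2605.31547.

[8] Hochman, M. (2010). Dynamics on fractals and fractal distributions. arXiv:1008.3731.

[9] Jaeger, L. and Kantz, H. (1996). Unbiased reconstruction of the dynamics underlying a noisy chaotic time series. *Chaos* **6** 440–450.

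[10] Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge Univ. Press.

[11] Kostelich, E. J. (1992). Problems in estimating dynamics from data. *Phys. D* **58** 138–152.

[12] Ledrappier, F. and Young, L.-S. (1985). The metric entropy of diffeomorphisms. I, II. *Ann. of Math.* **122** 509–574.

[13] Park, J., Yang, N. and Chandramoorthy, N. (2024). When are dynamical systems learned from time series data statistically accurate? *Adv. Neural Inf. Process. Syst.* **37**.

[14] Pathak, J., Lu, Z., Hunt, B. R., Girvan, M. and Ott, E. (2017). Using machine learning to replicate chaotic attractors and calculate Lyapunov exponents from data. *Chaos* **27** 121102.

[15] Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* **62** 3992–4002.

[16] Ruelle, D. (1978). *Thermodynamic Formalism*. Addison-Wesley, Reading, MA.

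[17] Ruelle, D. (1996). Positivity of entropy production in nonequilibrium statistical mechanics. *J. Statist. Phys.* **85** 1–23.

[18] Rühr, R. and Sarig, O. (2022). Effective intrinsic ergodicity for countable state Markov shifts. *Israel J. Math.* **251** 679–735.

[19] Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* **2** 101–112.

[20] Steinwart, I. and Anghel, M. (2009). Consistency of support vector machines for forecasting the evolution of an unknown ergodic dynamical system from observations with unknown noise. *Ann. Statist.* **37** 841–875.

[21] Wu, Y. and Verdú, S. (2011). MMSE dimension. *IEEE Trans. Inform. Theory* **57** 4857–4879.
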